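# Linear-Size Integration of Guess and Check Programs with Few Recursive Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter and Polleres showed how to turn a head-cycle free "check" program into a disjunctive program that signals inconsistency by a designated answer set, and how to join the result with a "guess" program. For a ground check program of size $m$ with $n$ positively recursive atoms, the best general size bound known to us is $O(m\log n)$. We prove that size $O(m/\varepsilon+n^{1+\varepsilon}\log^2 n)$ suffices for every $0<\varepsilon\le 1$, with no restriction on the length of rules. This is linear, and hence optimal in the worst case, whenever $m\ge n^{1+\delta}$ for a fixed $\delta>0$. This translation is computable in expected polynomial time with an NP oracle. Without an oracle, randomized polynomial time gives size $O(m\sqrt{\log n}+n^{1+\varepsilon})$ for fixed $\varepsilon$, and size $O(m+n\operatorname{polylog}n)$ if rule bodies have bounded length. The translations are not modular, and they do not improve the known bound when $m=O(n)$.

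## 1 Introduction

In answer set programming (ASP), a problem on the second level of the polynomial hierarchy is often best described by two programs. The answer sets $S$ of a program $\Pi_{guess}$ are the candidates, and a candidate is a solution if $\Pi_{check}\cup S$ has no answer set. For example, $\Pi_{guess}$ may switch the edges of a graph on or off, and $\Pi_{check}$ may be

```
reach(v0).
reach(V) :- reach(U), on(U,V).
:- node(V), not reach(V).
```

The solutions are then the subgraphs in which some vertex is unreachable. If the check also makes choices of its own, for instance to look for a Hamiltonian path, its inconsistency can express a co-NP-complete property.

Eiter and Polleres [6] proved that the two programs can be merged automatically into one disjunctive program, provided that $\Pi_{check}$ is head-cycle free. Their meta-interpreter guesses an order of derivation, and its transitivity rule has cubically many ground instances. Other meta-encodings were given by Gebser, Kaminski and Schaub [8] and by Redl [19]. Bogaerts, Janhunen and Tasharrofi [4] made such pairs of programs the basis of the stable-unstable semantics, which Janhunen [13] implemented by a translation into disjunctive programs.

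The expensive part of a ground translation is positive recursion. Binary level numberings [12, 14], followed by saturation [5], give size $O(m\log n)$ for a program of size $m$ with $n$ recursive atoms. The logarithm arises because two numbers are compared for every recursive body atom. Likewise, the smallest acyclicity encoding for complete graphs in [15] has size $\Theta(n^2\log n)$. The linear translation of [7] needs a target language with a built-in acyclicity constraint. Other work exploits small treewidth [10], or minimizes the number of clauses without regard to their length [16]. We count all occurrences of literals.

This paper shows that the comparisons can be made at constant average cost when $m$ is polynomially larger than $n$. Its contributions are as follows.

**(1)** Every ground head-cycle free program has a translation, with the answer set correspondence of [6], of size $O(m/\varepsilon+n^{1+\varepsilon}\log^2n)$ for each $0<\varepsilon\le1$. For suitable $\varepsilon$, this is $O(m)$ if $m\ge n^{1+\delta}$ with $\delta>0$ fixed, and $o(m\log n)$ if $n$ and $m/(n\log n)$ tend to infinity. Computing this translation uses random bits and an NP oracle.

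**(2)** In randomized polynomial time, with a small probability of error, we obtain size $O(m\sqrt{\log n}+n^{1+\varepsilon})$ for all such programs and fixed $\varepsilon$. For rule bodies of bounded length we obtain size $O(m+n\log^{40}n)$.

**(3)** The same bounds hold for the part that is added to $\Pi_{guess}$ in the integrated program.

The proof has two ingredients. The first splits the dependency graph into pieces in which most comparisons are decided by a few leading bits, whatever the order of derivation. The second handles the remaining comparisons, whose locations are unknown at translation time. It sends their bits along detours through edges that have capacity to spare.

Section 2 fixes notation. Section 3 develops the transformation and proves its properties. Section 4 treats integration, Section 5 gives applications, and Section 6 lists limitations and open problems.

## 2 Preliminaries

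We write $[k]=\{0,\dots,k-1\}$, and logarithms are binary. All programs are finite and ground. A *disjunctive logic program* (DLP) consists of rules
$$h_1\vee\dots\vee h_l\ \leftarrow\ b_1,\dots,b_j,\ \mathtt{not}\ b_{j+1},\dots,\mathtt{not}\ b_k .$$
The head, positive body and negative body of a rule $r$ are $H(r)$, $B^+(r)$ and $B^-(r)$. An *answer set* is a set $S$ of atoms that is a minimal model of the reduct with respect to $S$. Strong negation is removed as usual, by new atoms and constraints. The *size* of a program is its number of rules plus its number of literal occurrences. The size of a CNF is defined in the same way.

The *dependency graph* has an edge $b\to a$ whenever $b\in B^+(r)$ and $a\in H(r)$ for some rule $r$. An atom is *recursive* if it lies on a cycle of this graph. A DLP is *head-cycle free* (an HDLP) if no two atoms of one head lie in the same strongly connected component. We use the following characterization, due to Ben-Eliyahu and Dechter [2].

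**Theorem 1.** *A set $S$ is an answer set of an HDLP $\Pi$ iff $S$ satisfies all rules and there is a map $\phi$ from atoms to integers such that every $a\in S$ has a rule $r$ with $B^+(r)\subseteq S$, $B^-(r)\cap S=\emptyset$, $H(r)\cap S=\{a\}$, and $\phi(b)<\phi(a)$ for all $b\in B^+(r)$.*

For $a\in H(r)$, let $\mathit{Rec}(r,a)$ be the set of atoms of $B^+(r)$ in the component of $a$. Throughout, $m$ is the size of the HDLP, $n$ is its number of recursive atoms, and
$$w=\sum_a\ \max_{r:\,a\in H(r)}|\mathit{Rec}(r,a)|,$$
where the sum is over head atoms. Head-cycle freeness gives $\sum_{r,a}|\mathit{Rec}(r,a)|\le m$. Hence $n\le w\le m$, and $w=O(n)$ for bodies of bounded length. We assume $n\ge2$, since otherwise Proposition 1 below gives linear size at once.

A *condition of size $s$* on some Boolean variables is a circuit with $s$ gates of fan-in at most two, which may have auxiliary inputs. It *can be satisfied* for given values of the variables if some values of the auxiliary inputs make it true. With one new variable per gate, it becomes a CNF of size $O(s)$.

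A Beneš network [3] is a condition of size $O(tN\log N)$ stating that one list of $N$ records of $t$ bits is a permutation of another. Lists are padded with marked dummy records if $N$ is not a power of two.

## 3 The Transformation

### 3.1 Basic approach

Let $\Pi$ be an HDLP with a set $I$ of *input atoms*, which occur in no head. We seek a DLP $tr(\Pi)$ over $I$ and a set $\Omega$ of new atoms. The set $\Omega$ includes $\mathtt{notok}$, and $\mathtt{inS}(a)$ for each atom $a\notin I$ of $\Pi$. We call $tr(\Pi)$ a *translation* if the following properties hold for every $I'\subseteq I$.

**T1.** The answer sets of $\Pi\cup I'$ are exactly the sets $I'\cup\{a\text{ an atom of }\Pi\mid \mathtt{inS}(a)\in S'\}$, where $S'$ ranges over the answer sets of $tr(\Pi)\cup I'$ without $\mathtt{notok}$.

**T2.** If $\Pi\cup I'$ has no answer set, then $\Omega\cup I'$ is the only answer set of $tr(\Pi)\cup I'$. Otherwise no answer set of $tr(\Pi)\cup I'$ contains $\mathtt{notok}$.

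**T3.** All heads of $tr(\Pi)$ are nonempty subsets of $\Omega$, and $\mathtt{not}$ is applied to input atoms only.

For $I=\emptyset$, T1 and T2 give the correspondence in Theorem 2 of [6], and T3 says that $tr(\Pi)$ is positive.

Let $G$ be a directed graph without loops. An *acyclicity test* for $G$ is a condition on variables $x_e$, one per edge, that can be satisfied iff the *selected* edges (those with $x_e$ true) form an acyclic graph. A *$w$-test* must also reject every cyclic selection, but it need accept only the acyclic selections of at most $w$ edges.

Let $G_\Pi$ be the graph on the recursive atoms with the edges $b\to a$ for $b\in \mathit{Rec}(r,a)\setminus\{a\}$. It has at most $m$ edges. Given a $w$-test for $G_\Pi$, we proceed in two known steps. The first follows [7], and the second is saturation [5].

**Step 1.** Introduce variables $z_r$ for the rules and $s_{r,a}$ for $a\in H(r)$. Let $C(\Pi)$ be a CNF for the $w$-test together with the following requirements.

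- Every rule is satisfied.
- If $z_r$ holds, then the body of $r$ is true and at most one atom of $H(r)$ is true.
- If an atom $a\notin I$ is true, then some $s_{r,a}$ holds.
- If $s_{r,a}$ holds, then $z_r$ holds, $a\notin \mathit{Rec}(r,a)$, and $x_{b\to a}$ holds for all $b\in \mathit{Rec}(r,a)\setminus\{a\}$.

**Step 2.** For each variable $v\notin I$ of $C(\Pi)$, the program $tr(\Pi)$ contains

```
inS(v) ∨ ninS(v).     inS(v) :- notok.     ninS(v) :- notok.
```

For each clause it contains a rule with head $\mathtt{notok}$ whose body says that the clause is false. The literals $v$ and $\neg v$ contribute $\mathtt{ninS}(v)$ and $\mathtt{inS}(v)$, respectively, if $v\notin I$. They contribute $\mathtt{not}\ v$ and $v$, respectively, if $v\in I$.

**Proposition 1.** *From a $w$-test of size $s$ for $G_\Pi$, these steps produce a translation of size $O(m+s)$ in polynomial time.*

*Proof.* "At most one" has linear-size circuits, so the size bound is clear. T3 holds by construction. Fix $I'$, and give the input atoms the corresponding values.

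Given an answer set of $\Pi\cup I'$, choose one rule as in Theorem 1 for each true atom outside $I$. Select only the edges required by these rules. There are at most $w$ of them, and $\phi$ increases along each. So the answer set extends to a model of $C(\Pi)$.

Conversely, given a model of $C(\Pi)$, order the components topologically, and order each component along its selected edges. This yields a map $\phi$ as in Theorem 1.

Once the input literals are evaluated, $tr(\Pi)$ is a positive program over $\Omega$. Its only model with $\mathtt{notok}$ is $\Omega$. From a model without $\mathtt{notok}$, keep exactly one of $\mathtt{inS}(v)$ and $\mathtt{ninS}(v)$ for each $v$. The result is still a model, and it encodes an assignment satisfying $C(\Pi)$. Every satisfying assignment in turn gives a minimal model. Thus $\Omega$ is minimal iff there is no such assignment, and T1 and T2 follow. ∎

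It remains to construct small acyclicity tests.

### 3.2 Networks and detours

A *network of degree $\Delta$* consists of a finite set $V$ and permutations $\pi_c$ of $V$ for $c\in[\Delta]$. Each $v\in V$ gives a *left hub* and a *right hub*. A *wire* of colour $c$ joins the left hub $v$ to the right hub $\pi_c(v)$. Degrees will always be powers of two.

A *pattern of length $t$* gives each hub a state. The state is either *idle* or a pair $(c,y)$ with $c\in[\Delta]$ and a word $y\in\{0,1\}^t$. In the second case the hub *names* its wire of colour $c$. A state is represented by $1+\log\Delta+t$ Boolean variables. The pattern is *matched* if, whenever a hub names a wire, the hub at the other end has the same state. Its *load* is the number of left hubs that are not idle.

A network of degree $\Delta^2$ has a *refinement* of degree $\Delta$ with the same wires. Each hub $v$ is split into hubs $(v,s)$ for $s\in[\Delta]$, and its wire of colour $s\Delta+i$ becomes the wire of colour $i$ at $(v,s)$. The refinement is a disjoint union of $\Delta$ *layers*, indexed by $s$.

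Testing directly whether a pattern is matched costs at least $t$ gates per wire. We reduce this cost for patterns of small load. The idea of reaching one item through many others and one redundant item comes from Uhlig's mass production [20] and from batch codes [11]. Here the redundant item is a wire that closes a long path into a cycle. To find disjoint detours we use Haxell's argument [9], which we recall in the form needed.

**Lemma 1.** *Let the vertices of a finite graph be partitioned into independent classes, and suppose that no independent set meets every class. Then there are a nonempty family $X$ of classes and independent sets $F_1,F_2\subseteq\bigcup X$, each of size at most $|X|$, such that every vertex of $\bigcup X$ belongs or is adjacent to $F_1\cup F_2$.*

*Proof.* Pass to a minimal family of classes without an independent transversal, and fix a class $V_0$ in it. Consider an independent transversal $Z$ of the other classes and a sequence $z_1,\dots,z_k$, possibly empty. Let $Y_i$ be the set of neighbours of $z_i$ in $Z$. We require that

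- $z_i$ lies in $V_0$ or in a class meeting $Y_1\cup\dots\cup Y_{i-1}$, and
- $z_i$ is neither equal nor adjacent to a vertex of $\{z_j\}\cup Y_j$ for $j<i$.

The sets $Y_i$ are then disjoint. Choose $Z$ and the sequence so that $(|Y_1|,\dots,|Y_k|,\infty)$ is lexicographically least. Then the sequence cannot be extended.

Suppose $Y_i=\emptyset$. Then $z_i\notin V_0$, since otherwise $Z\cup\{z_i\}$ would be an independent transversal. So $z_i$ is in the class of some $y\in Y_j$ with $j<i$. Replace $y$ by $z_i$ in $Z$. This keeps $Y_1,\dots,Y_{j-1}$ and shrinks $Y_j$, so $z_1,\dots,z_j$ contradicts minimality.

Thus all $Y_i$ are nonempty. Take $F_1=\{z_1,\dots,z_k\}$ and $F_2=\bigcup_i Y_i$, and let $X$ consist of $V_0$ and the classes meeting $F_2$. ∎

**Lemma 2.** *Let $\theta$ be a sufficiently large power of two, let $\Delta=\theta^3$, and let $\beta\ge1$ be an integer. Let $\mathcal N$ be a network of degree $\Delta^2$ with $W$ wires. In randomized polynomial time we can construct*

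- *a network $\mathcal N'$ of degree $\Delta$, which is the disjoint union of the refinement of $\mathcal N$ and a network with $48W/\theta^2$ wires, and*
- *a condition of size $O(\beta W/\theta)$ on $3\theta$ patterns of length $\beta\theta$ on $\mathcal N$ and one pattern $Q$ of length $2\beta\theta$ on $\mathcal N'$,*

*with the following properties.*

*(i) If the condition holds and $Q$ is matched, then all $3\theta$ patterns are matched.*

*(ii) With probability at least $1-1/\Delta$, the following holds for all choices of matched patterns of total load $L\le W/\theta^{27}$: the condition can be satisfied with a matched $Q$ of load at most $\Delta L$.*

*Proof.* **Construction.** Let $V$ be the underlying set of $\mathcal N$, so $|V|=W/\Delta^2$. Give each of the $3\theta$ patterns 16 *types* of its own. For each type $\kappa$, add a new layer with $|V|$ left and $|V|$ right hubs. For this type, the layers of the refinement have *positions* $0,\dots,\Delta-1$, and the new layer has position $\Delta$. Positions are taken modulo $\Delta+1$.

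For each type $\kappa$ and position $r$, choose an independent uniform permutation $\alpha_{\kappa,r}$ of $V$. A *link* of type $\kappa$ joins the right hub $v$ at position $r$ to the left hub $\alpha_{\kappa,r}(v)$ at position $r+1$. Links are not wires, and links of different types are distinct.

Fix a type $\kappa$ and a colour $i\in[\Delta]$. Start at a right hub of the new layer, and alternately follow links of type $\kappa$ and wires of colour $i$. The path ends at a left hub of the new layer. Join its two ends by a wire of colour $i$. These wires form a bijection, so this defines $\mathcal N'$, with $48\theta|V|\Delta=48W/\theta^2$ new wires.

For each type, every wire $e$ of the refinement now lies on a cycle with one wire and one link per position. Removing $e$ and its two hubs leaves the *detour* of that type for $e$. The detour keeps all $\Delta+1$ links. The two links that touch $e$ are its *end links*.

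Each hub of $\mathcal N$ gets, for each pattern, four auxiliary bits that select one type of that pattern. A hub of $\mathcal N'$ at position $r$ *holds* the message $(\kappa,s,i,y)$, where $s,i\in[\Delta]$, in two cases:

- $r\neq s$, and its state in $Q$ has colour $i$ and word $(\kappa,s,y)$;
- $r=s$, and in the pattern to which $\kappa$ belongs, the hub of $\mathcal N$ from which it was split has state $(s\Delta+i,y)$ and selects $\kappa$.

The word $(\kappa,s,y)$ needs $\beta\theta+O(\log\theta)\le2\beta\theta$ bits. The condition says that the two ends of each link of type $\kappa$ hold the same messages of type $\kappa$. A hub holds at most two such messages, so a link costs $O(\beta\theta)$ gates. There are $O(W/\theta^2)$ links, which gives the size bound.

**Property (i).** Let a hub of $\mathcal N$ have state $(s\Delta+i,y)$ in some pattern, naming the wire $e$, and let it select $\kappa$. Then one end of $e$ holds $(\kappa,s,i,y)$. Follow the detour of type $\kappa$. Each link passes the message on, by the condition. Each wire has colour $i$ and position different from $s$, and it passes the message on because $Q$ is matched. So the other end of $e$ holds the message. That end has position $s$, so its hub in $\mathcal N$ has the required state.

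**Property (ii).** A *request* is a pair consisting of a pattern index and a wire of $\mathcal N$. The named wires of the given matched patterns form $L\le|V|/\Delta^7$ requests. Requests of the same pattern have no hub in common. Each request has 16 detours, one for each type of its pattern.

Suppose we can choose one detour per request so that no two share a hub or a link. Select the corresponding types, put the message of each request on the hubs of its detour, and leave the other hubs idle in $Q$. Then $Q$ is matched and has load $\Delta L$. A hub holds a message only if it lies on the chosen cycle for that message, and its only link of that type lies on the same cycle. So the condition holds.

If no such choice exists, apply Lemma 1. The classes are the requests, and detours of different requests are adjacent if they share a hub or a link. We obtain an *obstruction*, consisting of

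- a set $X$ of $x$ requests, $1\le x\le|V|/\Delta^7$, in which requests of the same pattern have no hub in common, and
- sets $F_1,F_2$ of at most $x$ detours of $X$ each, pairwise link-disjoint within each set,

such that each of the $16x$ detours of $X$ belongs to $F=F_1\cup F_2$ or shares a hub or a link with a member of $F$. We show that an obstruction exists with probability at most $1/\Delta$.

Fix $X$, and fix $F_1,F_2$ as sets of pairs (request, type). Put $\gamma=x/|V|$. Call the ends in $\mathcal N'$ of the requested wires *terminals*.

A detour is revealed by two walks. They start at its terminals and follow the cycle away from the requested wire until they arrive in the new layer. A *step* follows a link and then, unless the new layer has been reached, the adjoining wire. The walks visit all hubs and links of the detour and use no new wire.

A hub is *marked* if it is a terminal or has already been reached. A step is *fresh* if its link has not yet been revealed. A fresh step is a *hit* if it reaches a marked hub.

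In a fresh step, the far end of the link is uniform among at least $|V|-x\ge|V|/2$ hubs. Each side of a layer has at most $16x$ marked hubs. Given the past, a fresh step is therefore a hit with probability at most $64\gamma$. There are at most $32x\Delta$ steps. So any procedure for revealing these detours has at least $2x$ hits with probability at most
$$\binom{32x\Delta}{2x}(64\gamma)^{2x}\le(c\Delta\gamma)^{2x},\tag{1}$$
where $c$ is an absolute constant. We give three procedures, each starting with nothing revealed. If $(X,F_1,F_2)$ is an obstruction, one of them has at least $2x$ hits.

The first procedure reveals $F_1$, and the second reveals $F_2$. By link-disjointness, all their steps are fresh. Suppose each has fewer than $2x$ hits. Let an end link of a detour $f'\notin F$ lie on some $f\in F_1$. The two detours have the same type, so they belong to different requests of one pattern. The terminal of $f'$ at this link is therefore not a terminal of $f$, and the walks of $f$ reach it in a hit. A hit reaches at most two hubs, so it accounts for at most two such $f'$. The same holds for $F_2$. Hence at least $16x-2x-8x=6x$ detours lie outside $F$ and have neither end link on a member of $F$.

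The third procedure reveals $F$ and then goes through these detours in a fixed order. It skips a detour if one of its end links has been revealed in the meantime. Otherwise it reveals the detour up to its first hit.

All these steps are fresh. For the first step of a walk this holds by the skipping rule. A later step starts at a hub that was unmarked before the preceding step, whereas both ends of every revealed link are marked. Moreover, a hit must occur, since the detour shares with $F$ a hub or a link other than an end link, and so contains a marked hub.

A processed detour can reveal an end link of another detour only by arriving along that link at the other's terminal. This is its hit, so it causes at most one skip. Thus there are at least $3x$ hits.

There are at most $\Delta^3|V|$ possible requests. Hence there are at most $(e\Delta^3/\gamma)^x\,4^{16x}$ triples $(X,F_1,F_2)$ with $|X|=x$. By (1), an obstruction of size $x$ exists with probability at most $(c'\Delta^5\gamma)^x\le(c'/\Delta^2)^x$, where $c'$ is absolute. For large $\theta$, the sum over $x\ge1$ is at most $1/\Delta$. ∎

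We now iterate the lemma. Fix a sufficiently large constant power of two $\theta_0$, and put
$$\theta_{j+1}=\theta_j^2,\qquad \Delta_j=\theta_j^3 .$$
A network of degree $\Delta_J$ has successive refinements $\mathcal N_j$ of degree $\Delta_j$, for $j=J,\dots,0$. We call the hubs of $\mathcal N_j$ the *level-$j$ hubs*.

**Lemma 3.** *Let a network of degree $\Delta_J$ have $W$ wires. In randomized polynomial time we can construct a condition of size $O(\beta W)$ on patterns $P_j$ of length $\beta\theta_j$ on $\mathcal N_j$, for $0\le j\le J$, which implies that all $P_j$ are matched. With probability at least $1-2/\Delta_0$, it can be satisfied whenever every $P_j$ is matched and has load at most $W/\theta_j^{20}$.*

*Proof.* We construct networks $\mathcal M_j$, each the disjoint union of $\mathcal N_j$ and some further network, with auxiliary patterns $Q_j$ of length $2\beta\theta_j$. Start with $\mathcal M_J=\mathcal N_J$ and $Q_J$ idle everywhere.

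Given $\mathcal M_{j+1}$, put $\theta=\theta_j$ and extend $P_{j+1}$ by idle hubs. Cut the words of $Q_{j+1}$ and $P_{j+1}$ into slices of length $\beta\theta$, keeping the colours. This gives $3\theta$ patterns, which are all matched iff $Q_{j+1}$ and $P_{j+1}$ are. Lemma 2 now provides $\mathcal M_j$, $Q_j$ and a condition. At the end, test $Q_0$ and $P_0$ directly, wire by wire.

Every $\mathcal M_j$ has at most $W\prod_i(1+48/\theta_i^2)\le2W$ wires. The total size is thus $O(\beta\theta_0W+\sum_j\beta W/\theta_j)=O(\beta W)$. By Lemma 2(i), the conditions imply that all $P_j$ are matched.

Conversely, Lemma 2(ii) holds at all levels except with probability $\sum_j1/\Delta_j\le2/\Delta_0$. If $Q_{j+1}$ and $P_{j+1}$ have load at most $W/\theta^{40}$, the slices have total load at most $3W/\theta^{39}\le W/\theta^{27}$. So $Q_j$ can be chosen matched, with load at most $3W/\theta^{36}\le W/\theta_j^{20}$. The claim follows by downward induction. ∎

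### 3.3 Comparing labels

In a pattern, a hub names only one wire. The next lemma, a multi-level form of the usual expansion property of random bipartite graphs, lets us keep important wires at different hubs. A *$j$-interval* is a set of the form $\{i\Delta_j,\dots,(i+1)\Delta_j-1\}$.

**Lemma 4.** *Let $h$ be a multiple of $\Delta_J$, and let $\sigma_k$, $k\in[16]$, be independent uniform permutations of $[h]$. With probability $1-O(1/\Delta_0)$, where the constant is independent of $\theta_0$, the following holds. For every chain $[h]\supseteq X_0\supseteq\dots\supseteq X_J$ with $|X_j|\le h/(2\Delta_j^3)$, there are sets $K(u)\subseteq[16]$ of size at least 9, for $u\in X_0$, such that $\sigma_k(u)$ and $\sigma_k(u')$ lie in different $j$-intervals whenever $u\ne u'$ are in $X_j$ and $k\in K(u)\cap K(u')$.*

*Proof.* Fix $j$ and a set $Y$ of size $x\le h/\Delta_j^3$. Reveal its $16x$ images one by one. Each falls into a $j$-interval already occupied under the same permutation with probability at most $2x\Delta_j/h$. The probability that some such $Y$ has at least $2x$ of these collisions is at most
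$$(eh/x)^x\,2^{16x}(2x\Delta_j/h)^{2x}\le(c/\Delta_j)^x,$$
with $c$ absolute. The sum over all $j$ and $x\ge1$ is $O(1/\Delta_0)$.

Suppose that none of these events occurs. For every such $Y$, fewer than $4x$ pairs $(u,k)$ then share their interval with another element of $Y$. So more than half of the elements of $Y$ are alone in their interval for at least 9 indices.

Let $Y\subseteq X_0$ be nonempty, and let $j\le J$ be largest with $|Y|\le h/\Delta_j^3$. Put $X_{J+1}=\emptyset$. Then $|X_{j+1}|<|Y|/2$, so some $u\in Y\setminus X_{j+1}$ is alone in its $j$-interval for at least 9 indices. Let these indices form $K(u)$. They separate $u$ from the rest of $Y$ at all levels up to $j$, and no higher level concerns $u$. Starting with $Y=X_0$, remove the elements one at a time in this way. ∎

Suppose each vertex $v$ of a graph has a label $\ell(v)$ of $T$ *digits*, each of $\beta$ bits. Labels are ordered lexicographically. The *depth* of an edge whose ends have different labels is the position, from 1 to $T$, of the first digit in which they differ.

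**Proposition 2.** *Let a directed multigraph have $N\ge1$ vertices and $M$ edges, and let $B\ge M+NT^{12}$. In randomized time polynomial in $\beta B$, we can construct a condition of size $O(\beta B)$ on the labels and the variables $x_e$ with the following properties.*

*(i) It implies $\ell(u)<\ell(v)$ for every selected edge $u\to v$.*

*(ii) With probability at least $0.99$, it can be satisfied for all labels and selections that obey these inequalities and have $\sum_{e\text{ selected}}\mathrm{depth}(e)^{40}\le B$.*

*With an NP oracle, a condition for which (ii) holds with certainty can be found in expected polynomial time.*

*Proof.* **Networks.** Let $J$ be least with $\theta_J\ge T$, pad the labels with zeros to $\theta_J$ digits, and put $d=\Delta_J=O(T^6)$. Let $h$ be the least multiple of $d$ with $hd\ge\theta_0^{20}B+Nd$. Put $W=hd$, so that $W=O(B)$.

Distribute the outgoing edges of each vertex over left hubs and its incoming edges over right hubs, with at most $d$ edges per hub. At most $M/d+N\le h$ hubs are needed on each side. Add dummy hubs and edges to obtain a $d$-regular bipartite multigraph with $h$ hubs per side. A hub inherits the label of its vertex, and dummy hubs get the label zero. By König's edge-colouring theorem, this graph is a network of degree $d$ on $[h]$. We call it the *original* network.

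Apply Lemma 4 twice, to get permutations $\sigma_k$ of $[h]$ and $\psi_k$ of $[d]$. For $c\in[d]$, define
$$f_*(u,c)=u,\qquad f_k(u,c)=\sigma_k(u)\oplus c\quad(k\in[16]),$$
where $\oplus$ is bitwise exclusive or. For fixed $c$, these maps are permutations of $[h]$.

For each $(k,k',k'')\in[16]\times([16]\cup\{*\})^2$, form a *copy* of the network. An original wire of colour $c$ from $u$ to $v$ becomes a wire of colour $\psi_k(c)$ from $f_{k'}(u,\psi_k(c))$ to $f_{k''}(v,\psi_k(c))$. A side of a copy is *plain* if its index is $*$, and *shifted* otherwise. Each copy gets auxiliary patterns $P_0,\dots,P_J$ and the condition of Lemma 3.

**Access to labels.** A level-$j$ hub that names a wire needs the first $\theta_j$ digits of the label at its own end of that wire. We call these digits its *prefix*. On a plain side, all wires at a hub come from the same original hub, so the prefix is directly available.

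On a side shifted by $\sigma$, a level-$j$ hub is a pair $(z,C)$, where $C$ is a $j$-interval of colours. Its wire of colour $c\in C$ comes from the original hub $u$ with $\sigma(u)=z\oplus c$. All these positions lie in one $j$-interval, $z\oplus C$.

For each copy, shifted side and level $j$, give each $j$-interval of $[h]$ a register. The register chooses one position $\sigma(u)$ in the interval, given by its offset, and a multiplexer supplies the first $\theta_j$ digits of the label of $u$. The hub $(z,C)$ may name the wire of colour $c$ only if the register of $z\oplus C$ has chosen $z\oplus c$. It reads its prefix from that register.

**Comparisons.** We add three requirements.

1. A right hub that is not idle has its prefix as its word.
2. For a left level-$j$ hub that names a wire, either its prefix is smaller than its word, or $j<J$ and the level-$(j+1)$ hub from which it was split names the same wire.
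3. Every selected edge is named by its left level-0 hub in some copy.

In one copy, the registers and the first two requirements cost $O(\beta\theta_jW/\Delta_j)$ gates at level $j$. The third requirement costs $O(1)$ per edge. The number of copies is constant, so the total size is $O(\beta W)=O(\beta B)$.

**Property (i).** By requirements 3 and 2, a selected edge $u\to v$ is named at some level by a left hub whose prefix is smaller than its word. The pattern is matched, so by requirement 1 this word is a prefix of $\ell(v)$. Hence $\ell(u)<\ell(v)$.

**Property (ii).** For large $\theta_0$, all uses of Lemmas 3 and 4 succeed together with probability at least $0.99$. Assume that they do.

Let $S_0$ be the set of selected edges. For $1\le j\le J$, let $S_j$ consist of those of depth greater than $\theta_{j-1}$. The depth hypothesis and $W\ge\theta_0^{20}B$ give $|S_j|\le W/\theta_j^{20}$ for all $j$. The *level* of a selected edge is the largest $\lambda$ for which it lies in $S_\lambda$. Its depth is then at most $\theta_\lambda$.

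Consider either side of the original network. Let $X_j$ be the set of hubs that meet more than $d/(2\Delta_i^3)$ edges of $S_i$ for some $i\ge j$. Then
$$|X_j|\le\sum_{i\ge j}2h\,\theta_i^{-11}\le h/(2\Delta_j^3).$$
Lemma 4 gives sets $K(u)$ for this chain and the permutations $\sigma_k$.

An end $u$ of an edge of level $\lambda$ is *dense* if $u\in X_\lambda$, and *sparse* otherwise. Let $Y_j(u)$ be the set of colours of the edges of $S_j$ that have a sparse end at $u$. If this set is nonempty, let $\lambda\ge j$ be the least level of these edges. All of them lie in $S_\lambda$, and $u\notin X_\lambda$. Hence $|Y_j(u)|\le d/(2\Delta_j^3)$. Lemma 4 gives sets $K_u(c)$ for the chain $(Y_j(u))_j$ and the permutations $\psi_k$.

Assign each selected edge, of colour $c$, to one copy as follows. Choose $k$ so that $k\in K_u(c)$ for each of its sparse ends $u$. This is possible because two subsets of $[16]$ of size at least 9 intersect. At a sparse end use the index $*$. At a dense end $u$ use an index from $K(u)$.

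We claim that two distinct edges of $S_j$ assigned to one copy never share a level-$j$ hub. Let $u,u'$ be their original hubs on one side and $c,c'$ their original colours. Sharing a hub requires $\psi_k(c)$ and $\psi_k(c')$ to lie in one $j$-interval.

- On a plain side, it also requires $u=u'$. This contradicts $k\in K_u(c)\cap K_u(c')$.
- On a side shifted by $\sigma$, it requires $\sigma(u)\oplus\psi_k(c)=\sigma(u')\oplus\psi_k(c')$. Then $\sigma(u)$ and $\sigma(u')$ lie in one $j$-interval. Both hubs are in $X_j$, so the choice of $K$ forces $u=u'$. Hence $c=c'$, and the edges coincide.

The choice of $K$ also shows that no register is needed for two different original hubs.

Now let both ends of an edge of level $\lambda$ name it in $P_0,\dots,P_\lambda$ of its copy, with the prefixes of the label of its head as words. Leave all other hubs idle. The three requirements hold, and each $P_j$ is matched with load at most $|S_j|$. By Lemma 3, the whole condition can be satisfied.

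**The oracle.** The construction can fail only through an obstruction in Lemma 2 or a set with too many collisions in Lemma 4. Both can be verified in polynomial time. An NP oracle therefore decides whether one exists, and we repeat the random choices until none does. ∎

### 3.4 Decomposing the dependency graph

To use Proposition 2 for long rules, we need labels under which most edges have small depth.

A *piece* of a graph $G$ is a graph whose vertices are copies of vertices of $G$ and whose edges are distinct edges of $G$, each joining copies of its own ends. A piece with $N$ vertices and $M$ edges is *$\beta$-spread* if the following holds for every integer $s\ge1$: each partition of its vertices into classes of size at most $2N2^{-\beta s}$ leaves at most $8M2^{-s}$ edges inside classes.

Directions play no role in this subsection. We write $e(U)$ for the number of edges inside a vertex set $U$. For a parameter $\eta$, the *ratio* of a graph with $N$ vertices and $M$ edges is $M/N^{1+\eta}$. Part (a) below is the familiar choice of a subgraph of maximum ratio. Part (b) uses the random walk curve of Lovász and Simonovits [18], in the spirit of algorithms for small-set expansion [1].

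**Lemma 5.** *Let $1/\eta$ be an integer between 2 and $\log n$. Let $G$ be a loop-free multigraph with $n$ vertices and ratio $\rho\ge4$. Then we can find a $\beta$-spread piece with at most $2n$ vertices and ratio at least $\rho/4$*

*(a) for $\beta=1/\eta$, in polynomial time with an NP oracle;*

*(b) for $\beta=18k/\eta$, where $k=\lceil\sqrt{\log 2n}\,\rceil+1$, in deterministic polynomial time.*

*Proof.* (a) Take an induced subgraph of maximum ratio. The oracle finds one by maximizing the number of edges for each number of vertices. In this subgraph, a class $Z$ of size at most $2N2^{-s/\eta}$ satisfies
$$e(Z)\le M(|Z|/N)^{1+\eta}\le 2M2^{-s}|Z|/N .$$
Summing over the classes proves the claim.

(b) Start with $G$ and repeat the following round. Let the current graph have $N_0$ vertices and $M$ edges, and put $d=\lceil2M/N_0\rceil$. Split its vertices into as few copies of degree at most $d$ as possible. The resulting graph $H$ has $N\le2N_0$ vertices, so the ratio drops by a factor of at most 4.

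For each start vertex $v$, let $p_0$ be its indicator vector. Let $p_{i+1}(u)$ be $1/d$ times the sum of $p_i$ over the neighbours of $u$, counted with multiplicity. Every $p_i$ has total mass at most 1. A *candidate* is the union of the $x$ heaviest vertices under $p_{i+1}$ and the $y$ heaviest under $p_i$, for some $v$, $i<k$ and $x,y\ge1$. Ties are broken in a fixed way.

If a candidate of size at most $N/4$ induces a graph whose ratio is at least four times that of $H$, begin a new round with that graph. Otherwise output $H$.

There are polynomially many candidates. From one round to the next, the ratio does not decrease and $N_0$ at least halves. This proves the claims on time, ratio and number of vertices. The output satisfies $2M\le dN\le8M$, and every candidate $U$ of size at most $N/4$ satisfies
$$e(U)\le 2d\,|U|\,(|U|/N)^\eta.\tag{2}$$

Fix $s\ge1$, and put $R=2^{3ks}$ and $L=2R^2(8R^2)^{1/\eta}$. For a fixed start vertex and real $x\ge0$, let $\Phi_i(x)$ be the maximum of $\sum_ug(u)p_i(u)$ over all $g$ with values in the real interval from 0 to 1 and $\sum_ug(u)\le x$. We claim that for $i<k$ and integers $1\le x\le RN/L$,
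$$\Phi_{i+1}(x)\le\Phi_i(x/R)+1/R.\tag{3}$$

Let $A$ consist of the $x$ heaviest vertices under $p_{i+1}$, and let $A'$ consist of the $Rx$ heaviest under $p_i$. Let $g(u)$ be the number of edges between $u$ and $A$, divided by $d$. Then $0\le g\le1$, $\sum_ug(u)\le x$, and $\Phi_{i+1}(x)=\sum_ug(u)p_i(u)$.

Outside $A'$ we have $p_i\le1/(Rx)$, so these vertices contribute at most $1/R$. The candidate $U=A\cup A'$ has $|U|\le2Rx\le N(8R^2)^{-1/\eta}\le N/4$. By (2),
$$\sum_{u\in A'}g(u)\le 2e(U)/d\le 8Rx/(8R^2)=x/R .$$
This proves (3).

Now let $1\le|Z|\le N/L$, and let $j\ge0$ be least with $R^j\ge|Z|$. Then $R^j\le RN/L$. Also $j<k$, because $R^{k-1}\ge2n$. Applying (3) $j+1$ times shows that, for every start vertex, the mass of $p_{j+1}$ on $Z$ is at most
$$\Phi_0(1/R)+(j+1)/R\le(k+1)/R<2^{-sk}.$$

Suppose $e(Z)>2^{-s}d|Z|$. Repeatedly deleting vertices of degree at most $2^{-s}d$ within $Z$ leaves a nonempty subgraph of minimum degree greater than $2^{-s}d$. From a start vertex in this subgraph, mass at least $2^{-s(j+1)}\ge2^{-sk}$ stays in $Z$. This is a contradiction.

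Hence classes of size at most $N/L$ contain at most $2^{-s}dN\le8M2^{-s}$ edges in total. Finally, $2L\le R^{6/\eta}=2^{\beta s}$, so $H$ is $\beta$-spread. ∎

### 3.5 Properties of $tr(\Pi)$

We can now prove the main result.

**Theorem 2.** *Let $\Pi$ be a ground HDLP of size $m$ with $n\ge2$ recursive atoms, and let $w$ be as in Section 2. Then $\Pi$ has translations, satisfying T1–T3, of each of the following sizes:*

*(a) $O(m/\varepsilon+n^{1+\varepsilon}\log^2n)$ for every $0<\varepsilon\le1$, with an absolute constant;*

*(b) $O(m\sqrt{\log n}+n^{1+\varepsilon})$ for every fixed $0<\varepsilon\le1$;*

*(c) $O(m+w\log^{40}n)$.*

*A translation as in (a) is computable in expected polynomial time with an NP oracle. For (b) and (c), a randomized polynomial-time algorithm outputs a program of the stated size that is a translation with probability at least $0.99$.*

*Proof.* By Proposition 1, it suffices to construct $w$-tests of these sizes for $G_\Pi$.

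(c) Apply Proposition 2 with $\beta=1$, $T=\lceil\log n\rceil$ and $B=m+(n+w)T^{40}$, taking the labels as auxiliary inputs. By (i), cyclic selections are rejected. For an acyclic selection of at most $w$ edges, label the vertices by their ranks in a topological order. Each depth is at most $T$, so (ii) applies.

(a) and (b). Here we construct full acyclicity tests. Put $\eta=1/\lceil2/\varepsilon\rceil$. Give each vertex $v$ a *global number* $g(v)$, consisting of $\lceil\log n\rceil$ auxiliary bits followed by a fixed binary name of $v$. Distinct vertices thus have distinct numbers. We shall enforce $g(u)<g(v)$ for every selected edge $u\to v$.

If $1/\eta>\log n$, one comparator per edge suffices, at total cost $O(m/\varepsilon)$. Otherwise, use the respective part of Lemma 5 to remove the edges of one piece after another, as long as at least $4n^{1+2\eta}\log n$ edges remain. The edges left over get comparators, at total cost $O(n^{1+\varepsilon}\log^2n)$. A piece with $N$ vertices and $M$ edges satisfies
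$$M\ge N\,n^\eta\log n.\tag{4}$$

Give each vertex of each piece a *local label* of $T=\lceil(\log 2n)/\beta\rceil$ digits, where $\beta$ is as in Lemma 5. Since $\beta\ge1/\eta$, we have $T\le\eta\log n+2$. Hence $T^{12}=O(n^\eta)$, with an absolute constant. By (4), Proposition 2 applies to the disjoint union of the pieces, if there are any, with $B=Cm$ for a sufficiently large constant $C$. This costs $O(\beta m)$ gates.

For each piece, also pass the records (local label, global number) of its vertices through a Beneš network. Require that in the output the local labels increase strictly and the global numbers increase weakly. In both cases $\beta=O(\log n)$, so records have $O(\log n)$ bits. By (4), the cost for one piece is
$$O(N\log^2n)=O(N\beta T\log n)=O(\beta M).$$

The total size is $O(\beta m+n^{1+\varepsilon}\log^2n)$. This is the bound in (a). For (b), use $\varepsilon/2$ in place of $\varepsilon$ to absorb the factor $\log^2 n$.

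Suppose all conditions hold. Along a selected edge of a piece, the local label increases, so the global number does not decrease. The ends are distinct vertices of $G_\Pi$, so the global number increases strictly. The comparators ensure the same for the other selected edges. Thus the selection is acyclic.

Conversely, let the selection be acyclic, and choose global numbers that increase along it. In each piece, sort the vertices by global number, breaking ties arbitrarily. As local label, take the rank in $[N]$, written with $\lceil\log N\rceil$ bits and followed by zeros. The comparators and sorting conditions can then be satisfied, and local labels increase along selected edges.

If an edge of the piece has depth greater than $s\ge1$, then $\beta s<\lceil\log N\rceil$. The classes of vertices with equal first $s$ digits then have size at most $2N2^{-\beta s}$. Since the piece is $\beta$-spread, at most $8M2^{-s}$ of its edges have depth greater than $s$. Therefore
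$$\sum_e\mathrm{depth}(e)^{40}\le M+8M\sum_{s\ge1}(s+1)^{40}2^{-s}\le CM .$$
Summing over the pieces gives the hypothesis of Proposition 2(ii).

The statements on time and probability follow from Lemma 5 and Proposition 2, which is used only once. ∎

If $m\ge n^{1+\delta}$ with $0<\delta\le1$ fixed, part (a) with $\varepsilon=\delta/2$ gives size $O(m)$. If $n$ and $r=m/(n\log n)$ tend to infinity, the choice $n^\varepsilon=\min(\sqrt r,n)$ gives size $o(m\log n)$.

The error probability in (b) and (c) concerns the construction only. A successful run yields a program that is correct for all $I'\subseteq I$ at once.

## 4 Integrating Guess and co-NP Check Programs

Let $\Pi_{guess}$ be a ground DLP and $\Pi_{check}$ a ground HDLP. As in [6], assume that no head atom of $\Pi_{check}$ occurs in $\Pi_{guess}$. Let $I$ be the set of atoms common to both, choose $\Omega$ disjoint from the atoms of $\Pi_{guess}$, and put
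$$\Pi_{solve}=\Pi_{guess}\ \cup\ tr(\Pi_{check})\ \cup\ \{\leftarrow\mathtt{not}\ \mathtt{notok}\}.$$

**Theorem 3.** *Under these assumptions, let $tr(\Pi_{check})$ be a translation from Theorem 2. Then the answer sets of $\Pi_{solve}$ are exactly the sets $S\cup\Omega$, where $S$ is an answer set of $\Pi_{guess}$ and $\Pi_{check}\cup S$ has no answer set. The size of $\Pi_{solve}$ exceeds that of $\Pi_{guess}$ by the respective bound of Theorem 2 for $\Pi_{check}$.*

*Proof.* By T3, the atoms of $\Pi_{guess}$ form a splitting set for $\Pi_{solve}$. By the Splitting Set Theorem [17], the answer sets of $\Pi_{solve}$ are the unions of an answer set $S$ of $\Pi_{guess}$ with an answer set of the remaining rules, after their input literals have been evaluated in $S$.

The constraint keeps only answer sets containing $\mathtt{notok}$. By T2, such an answer set exists iff $\Pi_{check}\cup(S\cap I)$ has none, and it is then $\Omega$. The facts in $S\setminus I$ do not occur in $\Pi_{check}$, so they do not affect its consistency. ∎

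## 5 Applications

### 5.1 Reachability

Consider the check program of Section 1, grounded over the edges of a graph with $N$ vertices and $M\ge N$ edges. Here $m=\Theta(M)$ and $w=n\le N$. Theorem 2(c) gives a translation of size $O(M)$ in randomized polynomial time as soon as $M\ge N\log^{40}N$.

This example also shows that linear size is optimal in the worst case. Take a loop-free graph with an edge from $v_0$ to every other vertex, no edge into $v_0$, and the other vertices strongly connected. Allow parallel edges, each with its own input atom. Then $n=N-1$, and $M$ can be made arbitrarily large.

Every edge lies in a spanning tree directed away from $v_0$. The check is consistent when exactly this tree is switched on, and it becomes inconsistent when that edge is switched off. By T2, every translation must therefore mention all $M$ input atoms, so its size is $\Omega(m)$.

### 5.2 Joint control

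Long recursive rules arise when groups of companies jointly control others, as in the generalized Strategic Companies problem of [6]. Suppose the guess decides which agreements $g$ are in force, and the check derives control by rules

```
held(c) :- held(c1), ..., held(ck), inForce(g).
```

Let there be $N$ companies and $N$ agreements, each with $\lceil N^\delta\rceil$ partners, for a fixed $0<\delta<1$. These rules have size $m=\Theta(N^{1+\delta})$. All of them may be needed in one derivation, and $w$ may be of order $m$. Level numberings give size $O(m\log N)$. Theorem 2(a) gives $O(m)$, and Theorem 2(b) gives $O(m\sqrt{\log N})$ in randomized polynomial time.

## 6 Summary and Conclusion

A ground head-cycle free check program can be integrated with a guess program at linear cost whenever its size is polynomially larger than its number of recursive atoms. This holds for rules of any length. For bodies of bounded length, a polylogarithmic ratio suffices. The same bounds hold for the intermediate CNF $C(\Pi)$, whose models project onto the answer sets.

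The smaller size has a price. The transformation of [6] is deterministic, modular and based on a fixed meta-interpreter, and ours has none of these properties. For positive translations, the loss of modularity is unavoidable [6, Proposition 2]. Unlike [12], we do not obtain a bijection between answer sets and models of $C(\Pi)$, although the correspondence in Theorem 3 is one-to-one. Our constants are also far too large for practical use.

Three questions remain open. The first is whether the NP oracle can be removed from Theorem 2(a). The second is whether the random permutations can be replaced by explicit ones. The third is whether size $o(m\log n)$ is possible for all programs with $m=O(n)$.
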